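# Improving the rate for the Mahalanobis covariate conditional tail expectation at most sample sizes: a √(log n) threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The depth-based Covariate-Conditional-Tail-Expectation (CCTE) is the mean of a cost $Y$ given that a risk vector $X$ has depth at most $\alpha$. For the Mahalanobis depth, Armaut, Diel and Laloë estimate it from two samples of size $n$ at the rate $n^{-\gamma}$, where $\gamma=\frac12(1-\frac1p)(1-\frac1r)$. This holds at every fixed distribution for which $X$ has four moments and a density in $\mathbb L^p$, $Y\in\mathbb L^r$, and the risk region has positive probability. We determine how far this rate can be improved when $p>1$ and $r\ge2$ are known and not both infinite. No faster rate holds at all sample sizes for all these distributions. However, if $w_n=o(\sqrt{\log n})$, one estimator attains $n^{-\gamma}e^{-w_n}$ at every such distribution, along a distribution-dependent set of sample sizes of logarithmic density one. The threshold is sharp: for $w_n=c\sqrt{\log n}$, the best success frequency that a randomized estimator can guarantee lies between $e^{-Cc^2}$ and $e^{-c^2/18}$. The construction uses the fact that the level sets form a Vapnik–Chervonenkis class. Two examples show that the plug-in estimator cannot achieve this gain, and that the gain can be impossible without that property.

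## 1 Introduction

When a cost $Y$ depends on several risk factors $X\in\mathbb R^d$, a natural measure of risk is the mean of $Y$ over the unusual values of $X$. Di Bernardino, Laloë and Servien [6] described these values by a level set of the distribution function. Armaut, Diel and Laloë [2] (see also [3]) used a depth function $D$ instead, so that no direction is privileged. If $Q$ is the law of $(Y,X)$ and $P$ that of $X$, their risk measure is

$$\theta(Q):=\mathrm{CCTE}_{D,\alpha}(Y,X)=\mathbb E[Y\mid X\in L],\qquad L:=\{x: D(x,P)\le\alpha\}.$$

They estimate $L$ from one sample and average the costs of a second sample over the estimated set. For the Mahalanobis depth and two samples of size $n$, their Theorem 3.13 gives

$$\hat\theta_n-\theta(Q)=\mathcal O_P(n^{-\gamma}),\qquad \gamma=\tfrac12\Big(1-\frac1p\Big)\Big(1-\frac1r\Big). \tag{1.1}$$

It assumes that $\mathbb E\|X\|^4<\infty$, that $X$ has a density in $\mathbb L^p$, that $Y\in\mathbb L^r$ and that $P[L]>0$.

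We ask how far (1.1) can be improved when $\gamma<1/2$. A minimax lower bound would not answer this question. Its unfavorable distribution may change with $n$, whereas in (1.1) the distribution stays fixed.

The difference matters here. A distribution is difficult at size $n$ when much of the cost lies in a layer of width $n^{-1/2}$ around $\partial L$. This layer carries a cost of about $n^{-\gamma}\gg n^{-1/2}$, so the data reveal it, and it then indicates where the boundary is. To remain difficult, a distribution must also contain decoy layers. The integrability assumptions limit their number.

We show that this mechanism is worth a factor $\exp(-c\sqrt{\log n})$, up to the value of $c$. Under the assumptions of (1.1), the rate $n^{-\gamma}e^{-w_n}$ behaves as follows. Frequencies are averages of the success probability over $n$, with weights $1/n$.

| Gain | Best success frequency guaranteed at every distribution |
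|---|---|
| $w_n/\sqrt{\log n}\to0$ | $1$ |
| $w_n=c\sqrt{\log n}$ | between $e^{-Cc^2}$ and $e^{-c^2/18}$, with $C=C(d,p,r)$ |
| $w_n/\sqrt{\log n}\to\infty$ | $0$ |

In particular, (1.1) can be improved by more than any power of $\log n$ at most sample sizes, but never by a power of $n$.

The closest earlier work on fixed distributions concerns superefficiency and individual lower bounds. Brown, Low and Zhao [5] showed that in nonparametric problems every parameter can be a point of superefficiency. Barron and Hengartner [4] limited superefficiency by accumulating risks over sample sizes. Antos and Lugosi [1] proved lower bounds at a fixed distribution by drawing that distribution at random, and we use this device. Our estimator borrows from online learning: the telescoping of ratios of surviving candidates comes from the analysis of the halving and Gibbs algorithms [8, 9]. To our knowledge, neither the improvement of (1.1) nor the threshold $\sqrt{\log n}$ has been obtained before.

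Section 2 fixes the notation. Section 3.1 gives the improved rate for a general depth, and Section 3.2 shows its optimality for the Mahalanobis depth. Section 4 presents two examples, and Section 5 contains the proofs.

## 2 Notations and definitions

### 2.1 General notations

We write $\lambda_d$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm and $A\Delta B$ for the symmetric difference, and we set $1/\infty=0$. The symbols $\mathcal O_P$ and $o_P$ always refer to a fixed $Q$.

The data are two independent i.i.d. samples, $\tilde S_n=(\tilde X_i)_{i\le n}$ from $P$ and $S_n=(Y_i,X_i)_{i\le n}$ from $Q$. An *estimator* is a sequence $T=(T_n)$, where $T_n$ is a measurable function of $(\tilde S_n,S_n)$ and of an independent uniform variable.

**Definition 2.1 (Success frequency).** For positive tolerances $(e_n)$, we denote by $\underline{\mathrm{Fr}}(T,Q,e_n)$ and $\overline{\mathrm{Fr}}(T,Q,e_n)$ the lower and upper limits, as $N\to\infty$, of

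$$\frac1{\log N}\sum_{n=2}^N\frac1n\,\mathbb P_Q\big[|T_n-\theta(Q)|\le e_n\big].$$

By Markov's inequality and a diagonal argument, $\underline{\mathrm{Fr}}=1$ if and only if the success probability tends to one along a set of integers of logarithmic density one. Likewise, $\overline{\mathrm{Fr}}=0$ if and only if it tends to zero along such a set.

### 2.2 Depth functions

Depth functions are understood in the sense of Zuo and Serfling [12]. If $P$ has mean $\mu$ and invertible covariance $\Sigma$, its *Mahalanobis depth* is

$$MHD(x,P)=\big(1+(x-\mu)^\top\Sigma^{-1}(x-\mu)\big)^{-1}.$$

The *halfspace depth* $HD(x,P)$ is the infimum of $P[H]$ over the closed halfspaces $H$ containing $x$.

With $\tilde P_n$ the empirical measure of $\tilde S_n$, the plug-in estimators of [2] are

$$L_n:=\{x:D(x,\tilde P_n)\le\alpha\},\qquad 
\hat\theta_n:=\frac{\sum_{i\le n}Y_i\mathbf 1_{X_i\in L_n}}{\sum_{i\le n}\mathbf 1_{X_i\in L_n}}\qquad(0/0=0).$$

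### 2.3 Vapnik–Chervonenkis classes

Let $\mathcal C$ be a class of Borel sets of Vapnik–Chervonenkis (VC) dimension at most $V$. As usual, we assume that its traces on a sample and the suprema over it are measurable. This holds for halfspaces and for complements of open ellipsoids. We use three known facts.

**(F1)** (Haussler [7].) Let $\omega$ be a probability measure and $\eta\in(0,1]$. A subfamily of $\mathcal C$ whose distinct members satisfy $\omega[A\Delta B]>\eta$ has at most $e(V+1)(2e/\eta)^V$ elements.

**(F2)** ([10], Sections 2.5 and 2.6.) If $Y$ is bounded, then
$$\sup_{A\in\mathcal C}\Big|\frac1n\sum_{i\le n}Y_i\mathbf 1_{X_i\in A}-\mathbb E[Y\mathbf 1_{X\in A}]\Big|=\mathcal O_P(n^{-1/2}).$$

**(F3)** (Dudley's bound; see [10], Section 2.6.) If $h$ ranges over a vector space of functions of dimension $V$, the sets $\{h\ge0\}$ have VC dimension at most $V$.

## 3 Main results

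### 3.1 An improved rate for a general depth

Fix a depth $D$, a level $\alpha>0$, real numbers $a>0$ and $q>1$, and a class $\mathcal C$ as in Section 2.3 whose members have bounded complements. Consider the following assumptions on $Q$.

**(V)** $L\in\mathcal C$ and $P[L]>0$.

**(A)** $q\ge2$, $Y\in\mathbb L^q$, and $P[L_n\Delta L]=\mathcal O_P(n^{-a})$.

**(B)** $Y$ is bounded, $P$ has a density in $\mathbb L^q(\lambda_d)$, and $\lambda_d(L_n\Delta L)=\mathcal O_P(n^{-a})$.

Assumption (A) is that of Theorem 3.2 in [2], with a polynomial rate and $r=q$. Assumption (B) is that of their Corollary 3.3, with a polynomial rate, $p=q$ and $r=\infty$. In both cases the rate obtained in [2] is $n^{-1/2}\vee n^{-a(1-1/q)}$.

**Theorem 3.1.** *Fix one of the assumptions (A) and (B), and suppose that $\gamma:=a(1-1/q)<1/2$. Let $w_n\ge0$ satisfy $c:=\limsup w_n/\sqrt{\log n}<\infty$. There is an estimator $T$ such that, for every $Q$ satisfying the chosen assumption and (V), we have $T_n-\theta(Q)=\mathcal O_P(n^{-\gamma})$ and*

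$$\underline{\mathrm{Fr}}\big(T,Q,n^{-\gamma}e^{-w_n}\big)\ \ge\ \exp\Big(-\frac{4qV}{\gamma(1-4\gamma^2)}\,c^2\Big).$$

*If $c=0$, the estimator can be taken nonrandomized.*

**Remark 3.2.** The estimator depends on $a$, $q$, $\mathcal C$ and $(w_n)$, and we make no claim about its computational cost. It improves the rate guaranteed under the assumptions. It need not beat $\hat\theta_n$ at regular distributions, where $\hat\theta_n$ may already converge at the rate $n^{-1/2}$.

### 3.2 Optimality for the Mahalanobis depth

In this section $D=MHD$, $d\ge1$ and $\alpha\in(0,1)$. We fix $p\in(1,\infty]$ and $r\in[2,\infty]$, not both infinite, and define $\gamma\in(0,1/2)$ by (1.1). Let $\mathcal M_{p,r}$ be the set of laws $Q$ such that $\mathbb E\|X\|^4<\infty$, $P$ has a density in $\mathbb L^p$, $Y\in\mathbb L^r$ and $P[L]>0$.

**Theorem 3.3.** *There is a constant $C=C(d,p,r)$ such that, for every $c>0$ and $e_n=n^{-\gamma}\exp(-c\sqrt{\log n})$,*

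$$e^{-Cc^2}\ \le\ \sup_T\inf_{Q\in\mathcal M_{p,r}}\underline{\mathrm{Fr}}(T,Q,e_n)\ \le\ \sup_T\inf_{Q\in\mathcal M_{p,r}}\overline{\mathrm{Fr}}(T,Q,e_n)\ \le\ e^{-c^2/18}.$$

On the two sides of this critical scale, the guaranteed frequency is one and zero.

**Theorem 3.4.** *Let $e_n=n^{-\gamma}e^{-w_n}$ with $w_n\ge0$.*

*(i) If $w_n/\sqrt{\log n}\to0$, some nonrandomized estimator satisfies $\underline{\mathrm{Fr}}(T,Q,e_n)=1$ for every $Q\in\mathcal M_{p,r}$.*

*(ii) If $w_n/\sqrt{\log n}\to\infty$, then for every estimator there is $Q\in\mathcal M_{p,r}$ with $\overline{\mathrm{Fr}}(T,Q,e_n)=0$.*

The exceptional sample sizes in (i) cannot be removed, however slowly $w_n$ tends to infinity.

**Proposition 3.5.** *For every $Q\in\mathcal M_{p,r}$, we have $\hat\theta_n-\theta(Q)=o_P(n^{-\gamma})$. For every positive sequence $\varepsilon_n\to0$ and every estimator $T$, there is $Q\in\mathcal M_{p,r}$ for which $T_n-\theta(Q)$ is not $\mathcal O_P(\varepsilon_nn^{-\gamma})$.*

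**Remark 3.6.** In all three lower bounds, $X$ is bounded and spherically symmetric, and $Y$ is a known function of $\|X\|$. The two constants in Theorem 3.3 do not match, and we do not determine the exact frequency at a given $c$.

## 4 Examples and illustrations

The first example shows that Theorem 3.4(i) requires a new estimator. At a single distribution, the plug-in can stay within a logarithmic factor of (1.1) at all large sample sizes.

**Proposition 4.1.** *In the setting of Section 3.2, there is $Q\in\mathcal M_{p,r}$ such that*

$$\liminf_{n\to\infty}\mathbb P_Q\big[\hat\theta_n-\theta(Q)>n^{-\gamma}(\log n)^{-2}\big]\ge\tfrac12 .$$

The second example shows that the VC assumption cannot be dropped from Theorem 3.1. In its full generality, Theorem 3.2 of [2] cannot be improved by a factor $(\log n)^{-3}$, even with positive frequency.

**Proposition 4.2.** *Let $D=HD$, $d=2$, $\alpha=1/10$, $q\in[2,\infty)$ and $\gamma=\frac12(1-\frac1q)$. For every estimator $T$, there is a discrete law $Q$, satisfying $P[L]>0$ and (A) with $a=1/2$, such that*

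$$\overline{\mathrm{Fr}}\big(T,Q,n^{-\gamma}(\log n)^{-3}\big)=0.$$

## 5 Proofs

### Proofs of Section 3.1

Put $s=1-1/q$, so that $\gamma=as$. Define the $\mathbb R^2$-valued measures

$$F(A)=\mathbb E[(Y,1)\mathbf 1_{X\in A}],\qquad F_N(A)=\frac1N\sum_{i\le N}(Y_i,1)\mathbf 1_{X_i\in A}.$$

With $R(u,v)=u/v$ and $R(u,0)=0$, we have $\theta:=\theta(Q)=R(F(L))$ and $\hat\theta_n=R(F_n(L_n))$. If $P[L]>0$, the map $R$ is Lipschitz near $F(L)$.

Let $m_0=P$ under (A) and $m_0=\lambda_d$ under (B). In both cases, $F$ has a density $g_0\in\mathbb L^1(m_0)\cap\mathbb L^q(m_0)$.

**Lemma 5.1.** *If (A) or (B) holds, $P[L]>0$ and $\gamma<1/2$, then $\hat\theta_n-\theta=o_P(n^{-\gamma})$.*

*Proof.* Chebyshev's inequality, conditionally on $\tilde S_n$, gives $F_n(L_n)-F(L_n)=\mathcal O_P(n^{-1/2})$. By Hölder's inequality,

$$\|F(L_n)-F(L)\|\le\|g_0\mathbf 1_{L_n\Delta L}\|_{\mathbb L^q(m_0)}\;m_0(L_n\Delta L)^s .$$

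The second factor is $\mathcal O_P(n^{-\gamma})$. The first is $o_P(1)$, by absolute continuity of the integral. ∎

*Proof of Theorem 3.1.* Write $e_n=n^{-\gamma}e^{-w_n}$ and $b=2/(1+2\gamma)$, so that $1<b<1/(2\gamma)$. For $j\ge1$, put

$$\mathcal B_j=\{n: b^j\le\log n<b^{j+1}\},\qquad N_j=\lceil e^{b^j}\rceil,\qquad \varepsilon_j=j^{-3}\exp\Big(-\max_{n\in\mathcal B_j}w_n\Big).$$

Empty blocks are ignored. For the finitely many $n$ outside all blocks, take $T_n=\hat\theta_n$. For $n\in\mathcal B_j$, put $\delta_n=jn^{-a}$. Since $N_j\le n\le N_j^b$ and $1/(2b)>\gamma$, we have

$$jN_j^{-1/2}=o(e_n)\ \text{ uniformly in }n\in\mathcal B_j,\qquad \log(1/\varepsilon_j)\le(c+o(1))\,b^{(j+1)/2}. \tag{5.1}$$

The theorem concerns only the law of each $T_n$. We may therefore realize the samples $S_n$ as initial segments of one sequence.

**Step 1: a surrogate for $F$, common to a whole block.** From the first $N=N_j$ pairs $(Y_i,X_i)$ we build a measure $m$ and a function $g$, and we set $\hat F(A)=\int_Ag\,dm$.

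- Under (A), $m=N^{-1}\sum_{i\le N}\delta_{X_i}$, and $g(x)$ is the average of $(Y_i,1)$ over the $i\le N$ with $X_i=x$. Thus $\hat F=F_N$.
- Under (B), $m=\lambda_d$, and we use a minimum distance fit in the spirit of Yatracos [11]. Fix a dense sequence in $(\mathbb L^1\cap\mathbb L^q)(\lambda_d;\mathbb R^2)$. Let $g$ be its first term with $\|g\|_q\le j$ and $\sup_{A\in\mathcal C}\|\int_Ag\,d\lambda_d-F_N(A)\|\le jN^{-1/2}$. If there is none, let $g=0$.

For $n\in\mathcal B_j$, let $\Omega_n$ be the event on which

$$\|g\|_{\mathbb L^q(m)}\le j,\quad \|\hat F(L)-F(L)\|\le2jN^{-1/2},\quad m(L_n\Delta L)<\frac{\delta_n}2,\quad|\hat\theta_n-\theta|\le\frac{n^{-\gamma}}2 .$$

We claim that $\mathbb P[\Omega_n]\to1$. Lemma 5.1 handles the fourth condition.

Under (A), the first condition follows from $\|g\|^q_{\mathbb L^q(m)}\le N^{-1}\sum_{i\le N}\|(Y_i,1)\|^q$ and Markov's inequality. The second follows from Chebyshev's inequality. By independence of the two samples, the third fails with probability at most $\mathbb E[1\wedge 2P[L_n\Delta L]/\delta_n]$, which tends to zero.

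Under (B), fact (F2) shows that, with probability tending to one, every term of the dense sequence close enough to $g_0$ qualifies. Since $L\in\mathcal C$, this gives the first two conditions. The third follows directly from (B).

**Step 2: a partition of $\mathcal C$.** Let $\omega$ be the probability measure proportional to $\|g\|^q\,dm$. Take a maximal family as in (F1), with $\eta=\varepsilon_j^q/2$. Assign each set of $\mathcal C$ to the first member of this family within $\omega$-distance $\eta$ of it. This splits $\mathcal C$ into at most

$$K_j=e(V+1)(4e/\varepsilon_j^q)^V$$

cells, each of $\omega$-diameter at most $\varepsilon_j^q$. If $g=0$, use a single cell. Hölder's inequality gives

$$\|\hat F(A)-\hat F(B)\|\le\|g\|_{\mathbb L^q(m)}\,m(A\Delta B)^s\times\begin{cases}\varepsilon_j&\text{if $A$ and $B$ are in the same cell,}\\1&\text{in general.}\end{cases} \tag{5.2}$$

**Step 3: the estimator.** Call a cell *active* if it contains a set $A$ with $m(A\Delta L_n)<\delta_n$. Draw an active cell uniformly at random, take such a set $A$ in it, and put $T_n'=R(\hat F(A))$. Let $T_n=T'_n$ if $|T_n'-\hat\theta_n|\le n^{-\gamma}$. Otherwise, or if no cell is active, let $T_n=\hat\theta_n$. By Lemma 5.1, $T_n-\theta=\mathcal O_P(n^{-\gamma})$.

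These choices can be made measurably. Under (A), only finitely many traces are involved. Under (B), $g$ takes countably many values, and each cell has a countable dense subset for the distance $\lambda_d(\cdot\,\Delta\,\cdot)$.

**Step 4: the probability of success.** Let $\nu_j(\delta)\in[1,K_j]$ be the number of cells containing a set $B$ with $m(B\Delta L)<\delta$. Call a cell *good* if it contains a set $B$ with $m(B\Delta L)<\varepsilon_j^{1/s}\delta_n/2$.

On $\Omega_n$, every good cell is active, and at most $\nu_j(2\delta_n)$ cells are active. The proportion of good cells among the active ones is then at least $e^{-\xi_n}$, where

$$\xi_n=\log\nu_j(2\delta_n)-\log\nu_j\big(\varepsilon_j^{1/s}\delta_n/2\big)\ge0 .$$

Suppose that $\Omega_n$ holds and that the drawn cell is good, with $A$ and $B$ as above. Then $m(A\Delta B)<2\delta_n$. Applying (5.2) to $(A,B)$ and to $(B,L)$ gives

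$$\|\hat F(A)-\hat F(L)\|\le j\varepsilon_j(2\delta_n)^s+j\varepsilon_j(\delta_n/2)^s\le 3j^2\varepsilon_jn^{-\gamma}\le 3e_n/j .$$

By (5.1), $\|\hat F(A)-F(L)\|$ is at most a deterministic $o(e_n)$. For large $n$ it follows that $|T_n'-\theta|\le e_n/2$, and hence that $T_n=T'_n$. Consequently,

$$\mathbb P[|T_n-\theta|\le e_n]\ge\mathbb E[e^{-\xi_n}]-o(1). \tag{5.3}$$

**Step 5: summation over sample sizes.** The function $\psi(u)=\log\nu_j(2je^{-au})$ is nonincreasing, takes values in $[0,\log K_j]$, and is the same for all $n\in\mathcal B_j$. With $\Lambda_j=a^{-1}\log(4\varepsilon_j^{-1/s})$,

$$\xi_n=\psi(\log n)-\psi(\log n+\Lambda_j)=\int_0^{\log K_j}\mathbf 1\{\psi(\log n+\Lambda_j)\le z<\psi(\log n)\}\,dz .$$

For fixed $z$, the indicator confines $\log n$ to an interval of length $\Lambda_j$. The sum of $1/n$ over such $n$ is at most $\Lambda_j+1$. By (5.1),

$$\sum_{n\in\mathcal B_j}\frac{\xi_n}n\le(\Lambda_j+1)\log K_j\le\Big(\frac{qVc^2}\gamma+o(1)\Big)b^{j+1},$$

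and this bound is deterministic. For $M\in\mathcal B_J$, we have

$$\sum_{j\le J}b^{j+1}\le\frac{b^2}{b-1}\log M=\frac{4\log M}{1-4\gamma^2}.$$

Setting $\xi_n=0$ outside the blocks, we obtain

$$\limsup_{M\to\infty}\frac1{\log M}\sum_{n\le M}\frac{\mathbb E[\xi_n]}n\le\frac{4qVc^2}{\gamma(1-4\gamma^2)}. \tag{5.4}$$

Jensen's inequality and (5.3) now give the stated frequency.

When $c=0$, choose one set $A$ as in Step 3 in each active cell, and let $T'_n$ be a median of the values $R(\hat F(A))$. On $\Omega_n\cap\{\xi_n<\log2\}$, more than half of the active cells are good, so again $|T_n'-\theta|\le e_n/2$ for large $n$. The failure probability is at most $\mathbb E[\xi_n]/\log2+o(1)$, and (5.4) concludes the proof. ∎

### Proofs of Section 3.2

*Proof of the positive statements.* Let $\mathcal C$ be the class of complements of open ellipsoids. By (F3), we may take $V=\binom{d+2}2$.

Let $Q\in\mathcal M_{p,r}$. Since $X$ has four moments, Theorem 3.12 of [2] gives

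$$\eta_n:=\sup_x|MHD(x,\tilde P_n)-MHD(x,P)|=\mathcal O_P(n^{-1/2}).$$

The set $L_n\Delta L$ lies in $\{|MHD(\cdot,P)-\alpha|\le\eta_n\}$. For small $\eta_n$, this is a shell of volume $O(\eta_n)$ between two homothetic ellipsoids. Hence $\lambda_d(L_n\Delta L)=\mathcal O_P(n^{-1/2})$.

If $r=\infty$, then (B) holds with $q=p$ and $a=1/2$. If $r<\infty$, Hölder's inequality gives (A) with $q=r$ and $a=(1-1/p)/2$. In both cases $a(1-1/q)=\gamma$. Theorem 3.1 yields the first inequality of Theorem 3.3, as well as Theorem 3.4(i). Lemma 5.1 yields the first assertion of Proposition 3.5. ∎

The lower bounds rest on three lemmas. The first holds for any depth. It says that an accurate estimator must guess several bits that the data do not yet reveal.

Let $1\le N_1<N_2<\cdots$ be real numbers, and let $(\Delta_k)$ be positive and nonincreasing. A family $(Q_\sigma)$ indexed by $\sigma\in\{0,1\}^{\mathbb N^*}$ is called *$(N_k,\Delta_k)$-hard* if, for some sequence $\eta_k\to0$:

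- **(a)** $N_k\,\chi^2(Q_\sigma,Q_{\sigma'})\le\eta_k^2$ whenever $\sigma$ and $\sigma'$ agree before index $k$;
- **(b)** $|\theta(Q_\sigma)-\theta(Q_{\sigma'})|\ge\Delta_k$ whenever they first differ at index $k$.

**Lemma 5.2.** *Let $(Q_\sigma)$ be $(N_k,\Delta_k)$-hard, let $T$ be an estimator, and let $\ell\ge1$ be an integer. Suppose that, for large $k$, $I_k$ is a nonempty set of integers $n\le N_k$, all satisfying $2e_n<\Delta_{k+\ell-1}$. Let $A_k(\sigma)$ be the average of $\mathbb P_{Q_\sigma}[|T_n-\theta(Q_\sigma)|\le e_n]$ over $n\in I_k$, with weights proportional to $1/n$, and set $A_k=0$ for the remaining $k$. If the $\sigma_k$ are independent fair bits, then almost surely*

$$\limsup_{K\to\infty}\frac{\sum_{k\le K}k^\beta A_k(\sigma)}{\sum_{k\le K}k^\beta}\le2^{-\ell}\qquad\text{for }\beta=0,1.$$

*Proof.* For a finite word $v$, let $\Theta(v)$ be the set of values $\theta(Q_{\sigma'})$ with $\sigma'$ extending $v$. Put $\sigma^{(k)}=(\sigma_1,\dots,\sigma_{k-1},0,0,\dots)$. Let $Z_k$ be the same weighted average over $I_k$ of

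$$\mathbb P_{Q_{\sigma^{(k)}}}\big[\operatorname{dist}\big(T_n,\Theta(\sigma_1,\dots,\sigma_{k+\ell-1})\big)\le e_n\big].$$

The Kullback–Leibler divergence between the laws of $(\tilde S_n,S_n)$ under $Q_\sigma$ and under $Q_{\sigma^{(k)}}$ is at most $2n\chi^2(Q_\sigma,Q_{\sigma^{(k)}})$. By (a) and Pinsker's inequality, their total variation distance is at most $\eta_k$ for $n\le N_k$. Thus $A_k\le Z_k+\eta_k$.

By (b), the $2^\ell$ events obtained by varying $\sigma_k,\dots,\sigma_{k+\ell-1}$ in the last display are disjoint for large $k$. Hence $\mathbb E[Z_k\mid\sigma_1,\dots,\sigma_{k-1}]\le2^{-\ell}$.

Put $U_k=Z_k-\mathbb E[Z_k\mid\sigma_1,\dots,\sigma_{k-1}]$. This variable depends only on the first $k+\ell-1$ bits. Along each residue class modulo $\ell$, the $U_k$ are therefore bounded martingale differences. So $\sum U_k/k$ converges almost surely, and Kronecker's lemma gives $K^{-\beta-1}\sum_{k\le K}k^\beta U_k\to0$. ∎

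From now on, $\rho=1/(1-2\gamma)$. Then $1<\rho<\infty$, $\rho\le p$, and

$$\frac1\rho=\frac1p+\frac1r\Big(1-\frac1p\Big). \tag{5.5}$$

**Lemma 5.3.** *Let $\varphi:[0,1]\to[1,\infty)$ be Borel with $\int\varphi^\rho<\infty$. There are laws $Q_t\in\mathcal M_{p,r}$, $t\in[0,1]$, and a constant $C_1>0$ such that, for all $t,t'$,*

$$\chi^2(Q_t,Q_{t'})\le C_1(t-t')^2,\qquad|\theta(Q_t)-\theta(Q_{t'})|\ge\frac1{C_1}\Big|\int_t^{t'}\varphi\Big| .$$

*Proof.* Let $J=\int_0^1\varphi^{\rho/p}$. Define a probability density $h_*$ and a function $y$, both zero outside $[1,2]$, by

$$h_*(1+u)=\varphi(u)^{\rho/p}/J,\qquad y(1+u)=\varphi(u)^{1-\rho/p}\ge1\qquad(0\le u\le1).$$

Then $h_*\in\mathbb L^p$ and $(yh_*)(1+u)=\varphi(u)/J$. If $r<\infty$, (5.5) gives $\int y^rh_*=J^{-1}\int\varphi^\rho<\infty$. If $r=\infty$, then $\rho=p$ and $y$ is bounded.

Put $\tau=(1/\alpha-1)/d$. Let $h_-$ be a uniform density on a compact interval of $(0,1)$, with mean less than $1/\tau$. Let $h_+$ be a uniform density on a compact interval of $(2,\infty)$, with mean greater than $2/\tau$. Set

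$$h_t=\varepsilon h_*+(1-\varepsilon)\big((1-\pi_t)h_-+\pi_th_+\big),$$

where $\pi_t$ is chosen so that $h_t$ has mean $(1+t)/\tau$. The map $t\mapsto\pi_t$ is affine and increasing. As $\varepsilon\to0$, both $\pi_0$ and $\pi_1$ have limits in $(0,1)$. We may therefore fix $\varepsilon>0$ such that

$$0<\pi_0<\pi_1<1\qquad\text{and}\qquad\varepsilon\int yh_*\le(1-\varepsilon)\pi_0/2 .$$

Under $Q_t$, let $X$ be spherically symmetric, let $\|X\|^2$ have density $h_t$, and let $Y=y(\|X\|^2)$. The density of $X$ is proportional to $\|x\|^{2-d}h_t(\|x\|^2)$. It is supported in a compact set avoiding the origin, so it belongs to $\mathbb L^p$. The mean of $X$ is zero and its covariance is $\frac{1+t}{\tau d}I_d$. Therefore

$$L=\{x:\|x\|^2\ge1+t\},$$

and $Q_t\in\mathcal M_{p,r}$. The three components of $h_t$ have disjoint supports, so

$$\chi^2(Q_t,Q_{t'})=(1-\varepsilon)\frac{(\pi_t-\pi_{t'})^2}{\pi_{t'}(1-\pi_{t'})}.$$

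This proves the first bound.

Next, $\theta_t:=\theta(Q_t)=u_t/v_t$, where

$$u_t=\varepsilon\int_{1+t}^2yh_*,\qquad v_t=\varepsilon\int_{1+t}^2h_*+(1-\varepsilon)\pi_t\le1 .$$

The choice of $\varepsilon$ gives $0\le\theta_t\le1/2$. For $t<t'$, since $\pi_t<\pi_{t'}$ and $y\ge1$ on $[1,2]$,

$$v_{t'}(\theta_t-\theta_{t'})=u_t-u_{t'}+\theta_t(v_{t'}-v_t)\ge\varepsilon\int_{1+t}^{1+t'}(y-\theta_t)h_*\ge\frac\varepsilon{2J}\int_t^{t'}\varphi .$$

This proves the second bound. ∎

We now place the cost in the gaps of a Cantor set.

**Lemma 5.4.** *For any $1\le N_1<N_2<\cdots$, there is $c_1>0$ such that $\mathcal M_{p,r}$ contains an $(N_k,\Delta_k)$-hard family with $\Delta_k=c_14^{-k}N_k^{-\gamma}$.*

*Proof.* Let $\delta_k=4^{-k}N_k^{-1/2}$, so that $\sum_{i>k}\delta_i\le\delta_k/3$. Put $t(\sigma)=\sum_k\sigma_k\delta_k\in[0,1/3]$. Let $G_k$ be the union of the $2^{k-1}$ intervals

$$(t_0+\delta_k/2,\ t_0+\delta_k),\qquad t_0=\sum_{i<k}\sigma_i\delta_i .$$

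The sets $G_k$ are disjoint. Define $\varphi$ by $\varphi^\rho=1+\sum_kN_k^{1/2}\mathbf 1_{G_k}$. Then $\int\varphi^\rho\le1+\sum_k2^{k-2}4^{-k}<\infty$. Apply Lemma 5.3 and take $Q_\sigma=Q_{t(\sigma)}$.

If $\sigma$ and $\sigma'$ agree before index $k$, then $|t(\sigma)-t(\sigma')|\le4\delta_k/3$. This gives (a), with $\eta_k=O(4^{-k})$.

If they first differ at index $k$, one interval of $G_k$ lies between $t(\sigma)$ and $t(\sigma')$. The integral of $\varphi$ over it is at least $N_k^{1/(2\rho)}\delta_k/2=4^{-k}N_k^{-\gamma}/2$. This gives (b). ∎

*Proof of the last inequality of Theorem 3.3.* Put

$$B=9/c^2,\qquad x=c^2/(12\gamma),\qquad \ell=\max(1,\lfloor x\rfloor),\qquad\zeta=\min(1,x).$$

Then $\ell-1+\zeta\le x$ and $2\gamma Bx=3/2$. Use Lemma 5.4 with $N_k=e^{Bk^2}$, and take the disjoint sets

$$I_k=\{n: Bk^2-\zeta B(2k-1)<\log n\le Bk^2\}.$$

For $n\in I_k$, we have $c\sqrt{\log n}\ge3(k-1)$ and $\log(N_{k+\ell-1}/n)\le2Bxk+O(1)$. Hence

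$$\log\frac{\Delta_{k+\ell-1}}{e_n}\ge\Big(3-\log4-\frac32\Big)k-O(1)\longrightarrow\infty ,$$

and Lemma 5.2 applies.

We have $\sum_{n\in I_k}1/n\sim2\zeta Bk$, and $\log N\sim BK^2$ for $N_K\le N<N_{K+1}$. Count only the failures inside the sets $I_k$, and use the lemma with $\beta=1$. For almost every $\sigma$, this gives

$$\overline{\mathrm{Fr}}(T,Q_\sigma,e_n)\le1-\zeta(1-2^{-\ell}).$$

The right side equals $1-x/2$ if $x<1$, and $2^{-\lfloor x\rfloor}\le2^{-x/2}$ otherwise. In both cases it is at most $e^{-x/3}=e^{-c^2/(36\gamma)}\le e^{-c^2/18}$. ∎

*Proof of Theorem 3.4(ii).* Use Lemma 5.4 with $N_k=e^{k^2}$, and take $I_k=\{n:N_{k-1}<n\le N_k\}$. For each fixed $\ell$ and $n\in I_k$, we have $\log(\Delta_{k+\ell-1}/e_n)\ge w_n-O(k)$, which tends to infinity. As above, $\overline{\mathrm{Fr}}(T,Q_\sigma,e_n)\le2^{-\ell}$ almost surely. The family does not depend on $\ell$, so almost every $\sigma$ satisfies this for all $\ell$. ∎

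*Proof of the second assertion of Proposition 3.5.* Choose increasing integers $N_k$ with $\varepsilon_{N_k}\le25^{-k}$, and use Lemma 5.4. Take $e_n=\sqrt{\varepsilon_n}\,n^{-\gamma}$, $I_k=\{N_k\}$ and $\ell=1$. Since $e_{N_k}=o(\Delta_k)$, Lemma 5.2 gives a $\sigma$ with $\liminf_k A_k(\sigma)\le1/2$. An error of order $\mathcal O_P(\varepsilon_nn^{-\gamma})$ under $Q_\sigma$ would force $A_k(\sigma)\to1$. ∎

### Proofs of Section 4

*Proof of Proposition 4.1.* Apply Lemma 5.3 with

$$\varphi(1-u)=1+\frac{u^{-1/\rho}}{\log(e/u)}\quad(0<u\le1),\qquad\varphi(1)=1 .$$

This function belongs to $\mathbb L^\rho$ because $\rho>1$. Take $Q=Q_1$. Then $L=\{\|x\|^2\ge2\}$, $Y\ge0$ and $\theta(Q)=0$.

Put $\kappa=1/\alpha-1$. The squared Mahalanobis distance is $M(x)=\kappa\|x\|^2/2$. If $M_n$ is its empirical version, then $L_n=\{M_n\ge\kappa\}$. By the delta method, $\Gamma_n=\sqrt n(M_n-M)$ converges in law to a centered Gaussian polynomial $\Gamma$ of degree at most two.

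The linear part of $\Gamma$ is $-2x^\top\Sigma^{-1}\xi$ with $\xi\sim\mathcal N(0,\Sigma)$. So $\Gamma(x)-\Gamma(-x)$ is nondegenerate for $x\ne0$. Hence there is $x_0$ with $\|x_0\|^2=2$ and $\mathbb P[\Gamma(x_0)>0]=1/2$.

For $\eta>0$, let $E_{n,\eta}$ be the event that $\Gamma_n>\eta$ on the closed ball of center $x_0$ and radius $\eta$. This is an open condition on $\Gamma_n$. The portmanteau theorem gives $\lim_{\eta\to0}\liminf_n\mathbb P[E_{n,\eta}]\ge1/2$.

On $E_{n,\eta}$ and for large $n$, the set $L_n$ contains the deterministic set

$$W_n=\Big\{x:\ 2-\frac{2\eta}{\kappa\sqrt n}\le\|x\|^2\le2,\quad\Big\|\frac{\sqrt2\,x}{\|x\|}-x_0\Big\|\le\frac\eta2\Big\}.$$

We have $\int_0^\delta\varphi(1-u)\,du\ge\delta^{2\gamma}/(2\log(2e/\delta))$ for $0<\delta\le1$. By spherical symmetry, $\mathbb E[Y\mathbf 1_{X\in W_n}]\ge c_\eta n^{-\gamma}/\log n$ for some $c_\eta>0$ and all large $n$. Therefore, on $E_{n,\eta}$,

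$$\hat\theta_n\ge\frac1n\sum_{i\le n}Y_i\mathbf 1_{X_i\in W_n}\ge\frac{c_\eta n^{-\gamma}}{\log n}-\mathcal O_P(n^{-1/2}).$$

Since $\gamma<1/2$, the result follows by letting $n\to\infty$ and then $\eta\to0$. ∎

*Proof of Proposition 4.2.* We construct points $\mathbf z_k$ such that the bit $\sigma_k$ decides whether $\mathbf z_k$ belongs to $L$.

**Step 1: the distributions.** Let $t_k=2^{-k}$ for $k\ge1$. Let $\mathcal T_k$ be the tangent to the parabola $x_2=-x_1^2$ at $x_1=t_k$. It passes through

$$\mathbf l_k=(-1,\ t_k^2+2t_k)\qquad\text{and}\qquad\mathbf r_k=(1,\ t_k^2-2t_k).$$

As $k$ increases, $\mathbf l_k$ descends from height $5/4$ towards $0$, and $\mathbf r_k$ rises from height $-3/4$ towards $0$.

Put $\mathbf z_k=(t_k,-\frac78t_k^2)$. At $x_1=t_k$, the line $\mathcal T_i$ has height $-t_k^2+(t_i-t_k)^2$. So $\mathbf z_k$ is strictly above $\mathcal T_k$ and strictly below every other $\mathcal T_i$. All the $\mathbf z_k$ lie in the triangle with vertices $\mathbf u_\pm=(\pm1,-1)$ and $\mathbf v=(0,3)$.

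Let $m_k=16^{-k}/1000$, $h_0=1/100$, and $h_k=1/(100k(k+1))$ for $k\ge1$. With $\sigma_0=0$, define $P=P_\sigma$ by

$$P[\mathbf v]=\tfrac9{100},\quad P[\mathbf z_k]=m_k,\quad P[\mathbf l_k]=h_k,\quad P[\mathbf r_k]=h_{k-1}-2\sigma_{k-1}m_{k-1}+2\sigma_km_k .$$

The remaining mass is split equally between $\mathbf u_+$ and $\mathbf u_-$, and each receives more than $2/5$. Note that

$$P[\mathbf r_k]\ge h_{k-1}/2+2\sigma_km_k. \tag{5.6}$$

The $\mathbf l_k$ have total mass $1/100$ and the $\mathbf r_k$ have total mass $2/100$. We call these points the *side atoms*. Those strictly above $\mathcal T_k$ have mass

$$s_k:=\sum_{i<k}P[\mathbf l_i]+\sum_{i>k}P[\mathbf r_i]=\tfrac1{100}-2\sigma_km_k .$$

Finally, let $Y=y_k:=1+16^{k/q}/k$ when $X=\mathbf z_k$, and $Y=0$ otherwise. Then $Y\in\mathbb L^q$. This defines $Q_\sigma$.

**Step 2: the depths.** We claim that

$$HD(\mathbf z_k,P)=\tfrac9{100}+s_k+m_k=\alpha+(1-2\sigma_k)m_k. \tag{5.7}$$

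The open halfplane above $\mathcal T_k$ has this mass, and it includes a closed halfplane containing $\mathbf z_k$. This proves the upper bound.

Conversely, let $H$ be a closed halfplane containing $\mathbf z_k$. We may assume that it contains neither $\mathbf u_+$ nor $\mathbf u_-$. Then it contains $\mathbf v$. It does not contain $(t_k,-1)$, so it is the upper side of a nonvertical line. For $i\ne k$, the segment $[\mathbf l_i,\mathbf r_i]$ passes above $\mathbf z_k$, so $H$ contains $\mathbf l_i$ or $\mathbf r_i$.

It remains to show that the side atoms in $H$ have mass at least $s_k$. This is clear if $H$ contains every $\mathbf l_i$. Otherwise, let $i$ be the first index with $\mathbf l_i\notin H$. Then $\mathbf l_j\notin H$ for all $j\ge i$.

- If $i=k$, then $H$ contains $\mathbf r_j$ for all $j>k$, which gives mass at least $s_k$.
- If $i\ne k$, then $H$ contains $\mathbf r_i$, and hence $\mathbf r_j$ for all $j\ge i$. By (5.6), the mass is at least $s_i+P[\mathbf r_i]\ge1/100\ge s_k$.

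This proves (5.7).

The points $\mathbf u_\pm$ have depth greater than $2/5$, and $\mathbf v$ has depth $9/100$. A steep line separates the $\mathbf l_i$ from all other atoms, and another does so for the $\mathbf r_i$. The side atoms therefore have depth at most $2/100$. It follows that, for $\eta<1/100$,

$$P\big[|HD(\cdot,P)-\alpha|\le\eta\big]=\sum_{k\ge1:\,m_k\le\eta}m_k\le2\eta .$$

By (F2), $\sup_x|HD(x,\tilde P_n)-HD(x,P)|\le\sup_H|\tilde P_n[H]-P[H]|=\mathcal O_P(n^{-1/2})$. Hence (A) holds with $a=1/2$.

**Step 3: the family is hard.** By (5.7), $\mathbf z_k\in L$ exactly when $\sigma_k=1$. Thus

$$\theta(Q_\sigma)=\frac{\sum_k\sigma_km_ky_k}{p_\sigma},\qquad p_\sigma:=P[L]=\frac{12}{100}+\sum_k\sigma_km_k\in(0,1).$$

Since $q\ge2$, we have $m_{k+1}y_{k+1}\le m_ky_k/4$ and $y_1\le5$. In particular, $0\le\theta(Q_\sigma)\le1/4$. If $\sigma$ and $\sigma'$ first differ at index $k$, then

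$$p_\sigma\,|\theta(Q_\sigma)-\theta(Q_{\sigma'})|=\Big|\sum_{i\ge k}(\sigma_i-\sigma_i')\,m_i\big(y_i-\theta(Q_{\sigma'})\big)\Big|\ge\Big(\frac34-\frac13\Big)m_ky_k .$$

So (b) holds with $\Delta_k=256^{-\gamma k}/(3000k)$.

If $\sigma$ and $\sigma'$ agree before index $k$, only the masses of the $\mathbf r_i$ with $i\ge k$ differ, each by $O(m_i)$. By (5.6), $\chi^2(Q_\sigma,Q_{\sigma'})=O(k^2256^{-k})$. So (a) holds with $N_k=256^k/k^4$.

Take $I_k=\{n:N_{k-1}<n\le N_k\}$ and $e_n=n^{-\gamma}(\log n)^{-3}$. Since $4\gamma<2$, for $n\in I_k$ and every fixed $\ell$,

$$e_n=O\big(256^{-\gamma k}k^{4\gamma-3}\big)=o(\Delta_{k+\ell-1}).$$

Moreover, $\sum_{n\in I_k}1/n\to\log256$. Lemma 5.2 with $\beta=0$ shows that, almost surely, $\overline{\mathrm{Fr}}(T,Q_\sigma,e_n)\le2^{-\ell}$ for all $\ell$. ∎
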